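# Powered Gradients Accelerate Adam by a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

GradPower (Wang et al., 2026) passes each gradient coordinate through $\varphi_p(z)=|z|^p\operatorname{sign}(z)$ before the optimizer uses it. Its existing theory concerns Adagrad and, under high noise, improves the bound $O(\log T/\sqrt T)$ by a constant factor. We show that with Adam the gain is **polynomial**. If the noise is symmetric, bounded, and has mass of order $s^\alpha$ within distance $s$ of its edge, then **AdamPower** reaches squared gradient norm $O((\log T/T)^{2/(2+\alpha)})$. This is $\tilde O(T^{-1})$ for binary noise and $\tilde O(T^{-2/3})$ for uniform noise, the two models of the original paper. Lower bounds for binary noise show that neither Adam nor AdagradPower obtains such a gain in the average gradient norm. Under the original assumptions, our analysis removes the logarithm and reduces the dimension factor from $d$ to $\sqrt d$. The resulting bound is **minimax optimal** in high dimension.

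## 1 Introduction

Wang et al. [1] found that powering the gradients speeds up language model pre-training with Adam. To explain this, they analyzed AdagradPower on an $H$-smooth loss $\mathcal L:\mathbb R^d\to\mathbb R$ with initial gap $\Delta$. They assume unbiased stochastic gradients with $\|g\|_\infty+\epsilon\le R<1$ and

$$\mathbb E[\varphi_p(g_i)]\,\nabla_i\mathcal L\ \ge\ a\,|\nabla_i\mathcal L|^{1+r}.\tag{1}$$

Their *low-noise regime* is $r=p<1$. Their *high-noise regime* is $r=1<p$ with $a>R^{p-1}$. In both, they bound the smallest value of $\|\nabla\mathcal L(\theta_t)\|_{1+r}^{1+r}$, in expectation, by

$$\frac{2R^p}{a\sqrt T}\left(\frac\Delta\eta+\Big(\frac{2R^p}{a}+\frac{\eta H}2\Big)\,d\log\Big(1+\frac{R^{2p}T}{\epsilon}\Big)\right).\tag{2}$$

This result does not cover Adam, compares only upper bounds, and gains only a constant when $p>1$. **Our contributions** address these three points.

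- **Polynomial acceleration.** We prove a high-probability guarantee for AdamPower with momentum (Theorem 4.2). For bounded symmetric noise it improves the exponent of $T$ (Theorem 4.6). In fixed dimension, the bounds on $\mathbb E\min_t\|\nabla\mathcal L(\theta_t)\|_2^2$ are:

| Noise | Wang et al. [1] | This paper |
|---|---|---|
| Binary | $\log T/\sqrt T$ | $\log T/T$ |
| Uniform | $\log T/\sqrt T$ (with $p=1$) | $(\log T/T)^{2/3}$ |

- **Optimal bounds under the original assumptions.** In both regimes of [1], we replace (2) by $O\big(\frac{R^p}{a}\sqrt{\Delta Hd/T}\big)$ (Corollary 4.3). In high dimension, no algorithm does better (Theorem 4.8).

- **A separation.** For binary noise, the worst-case average gradient norm of tuned AdamPower is $\Theta(p^{-1/2}T^{-1/4})$ for $1\le p\le\sqrt T/\log^2T$. For AdagradPower it is $\tilde\Omega(T^{-1/4})$ whatever the power (Theorem 4.7).

**Notations.** Operations on vectors are coordinatewise. We write $G_t=\nabla\mathcal L(\theta_t)$, and $\mathbb E_t$ for expectation given the past before $g_t$ is drawn. Positive constants $c,C$ may change between lines. For an accuracy $\delta>0$ and a failure probability $\zeta\in(0,1)$, we set
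$$K_\delta=\frac{\Delta H}{d\delta^2},\qquad \ell=\log\frac{4dT}{\zeta}.$$

## 2 Related Works

**Nonlinear gradient transformations.** Matching a transformation to the noise law goes back to Polyak and Tsypkin [2]. Powers $p\le1$ are used by Powerball [3] and pbSGD [4], and Baiesi [5] combined them with Adam. PowerStep [6] powers a momentum buffer and obtains an $O(T^{-1/2})$ bound plus a noise residual. Armacki et al. [7] prove $\tilde O(T^{-1/2})$ for nonlinear SGD under symmetric noise. None of these nonconvex guarantees beats $T^{-1/2}$ for the squared gradient under persistent additive noise.

**Adaptive methods and lower bounds.** The same exponent appears in analyses of Adam and Adagrad [8, 9]. It is optimal if only the variance is controlled [10], so a faster rate must use more information about the noise. Our minimax bound borrows random hidden directions and soft projection from [10, 11]. It uses a different chain, designed for noise that is independent across coordinates.

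**Large powers in statistics.** The center of a uniform law can be estimated faster than $n^{-1/2}$. Kao, Xu and Zhang [12] obtain such rates for compactly supported symmetric laws using $L_p$ losses with large $p$. We exploit the same statistical effect. The added difficulty is that the center, here the true gradient, moves with the iterates.

## 3 The AdamPower Setting

Throughout, $\nabla\mathcal L$ is $H$-Lipschitz in $\ell_2$ and $\mathcal L(\theta_1)-\mathcal L^\star\le\Delta$, where $\mathcal L^\star=\inf\mathcal L$ and $\Delta>0$. Let $H_\infty\le\sqrt d\,H$ be its Lipschitz constant from $\ell_\infty$ to $\ell_\infty$. Each step draws one fresh stochastic gradient $g_t=g(\theta_t)$, whose coordinates may be dependent.

**AdamPower** starts from $m_0=v_0=0$ and iterates

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\varphi_p(g_t),\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\varphi_p(g_t)^2,$$
$$A_t=\sqrt{\frac{v_t}{1-\beta_2^t}+\epsilon},\qquad \theta_{t+1}=\theta_t-\frac{\eta_t}{1-\beta_1^t}\,\frac{m_t}{A_t},$$

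with $0/0=0$. For $\epsilon=0$, as in Theorem 4.6, this is exactly Algorithm 1 of [1] without weight decay. We place a positive $\epsilon$ under the root, as the analysis in [1] does. The momentum $\beta_1\in[0,1)$ is fixed, and constants may depend on it.

**AdagradPower** is the iteration $\theta_{t+1}=\theta_t-\eta\,\varphi_p(g_t)\big/\sqrt{\epsilon+\sum_{s\le t}\varphi_p(g_s)^2}$.

## 4 Theoretical Results

### 4.1 A Motivating Case Study

Consider one coordinate with $g=G\pm\sigma$, each sign having probability $1/2$. For $1\le p\le\sigma/|G|$, the signal-to-noise ratio of $\varphi_p(g)$ has order $p|G|/\sigma$. Thus $p=\sigma/\delta$ makes a gradient of size $\delta$ visible in $O(1)$ samples.

The bound (2) cannot use such a power. If $|G|$ reaches $B$ somewhere, the gain $a/R^{p-1}$ is at most $p(1+B/\sigma)^{1-p}$, which is bounded in $p$. The obstruction is real: one early large gradient can dominate Adagrad's accumulator for exponentially many steps.

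Adam forgets old gradients. We will show that its denominator tracks the *local* scale $(\sigma+|G_t|)^p$, even though this scale varies exponentially over the run.

### 4.2 Convergence Guarantees

We replace the global bound $R$ by a local envelope.

**Assumption 4.1 (Local envelope).** There are positive functions $R_i(\theta)$, constants $\Lambda\ge0$, $q\in(0,1]$, $\chi\ge1$, and a nondecreasing $\mu:[0,\infty)\to[0,q]$ with the following properties. Put $Z_i=\varphi_p(g_i/R_i)$ and $e_i=\epsilon/R_i^{2p}$. For all $i,\theta,\theta'$:

- (A1) $|g_i|\le R_i$ a.s., and $|\log R_i(\theta)-\log R_i(\theta')|\le\Lambda\|\theta-\theta'\|_\infty$.
- (A2) $\mathbb E|Z_i|\le q$, $\ e_i\le q$, and $\mathbb EZ_i^2+e_i\ge q/\chi$.
- (A3) $\nabla_i\mathcal L\cdot\mathbb EZ_i\ge|\nabla_i\mathcal L|\,\mu(|\nabla_i\mathcal L|)$.

This requires neither symmetry, unbiasedness, nor globally bounded gradients.

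**Theorem 4.2 (AdamPower).** *Under Assumption 4.1 there are $C_0,c_0,C$, depending only on $\beta_1$ and $\chi$, such that the following holds. Fix $\delta>0$ with $\mu_0:=\mu(\delta)>0$, and set*
$$N=\Big\lceil\frac{C_0\ell}{\mu_0}\Big\rceil,\qquad \bar H=H+p\Lambda\delta\ell,\qquad \gamma=\frac{c_0\delta\mu_0}{q\bar H}.$$
*Run AdamPower with $\beta_2=1-1/N$ and $\eta_t=\gamma\sqrt q\,(1-\beta_1^t)\mathbf 1\{t>N\}$. If*
$$T\ge\frac q{\mu_0^2}\Big(\frac{\Delta\bar H}{d\delta^2}+\ell^2\Big),\tag{3}$$
*then, with probability at least $1-\zeta$,*
$$\frac1T\sum_{t=1}^T\sum_{i=1}^d|G_{t,i}|\,\mu(|G_{t,i}|)\le Cd\delta\mu_0\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|G_t\|_1\le Cd\delta .$$

All upper bounds for AdamPower below use this tuning. Their proofs are in Appendix A.

**The original regimes.** A constant envelope covers both theorems of [1].

**Corollary 4.3 (AdamPower, low and high noise).** *Suppose $\|g\|_\infty\le R$ and (1) holds. Take $\epsilon=R^{2p}$. If $a\delta^r\le R^p$ and*
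$$T\ge\frac{R^{2p}}{a^2\delta^{2r}}\,(K_\delta+\ell^2),$$
*then $\frac1T\sum_t\|G_t\|_{1+r}^{1+r}\le Cd\delta^{1+r}$ with probability at least $1-\zeta$. For all large $T$, suitable $\delta$ and $\zeta$ give*
$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|_{1+r}^{1+r}\le C\,\frac{R^p}a\sqrt{\frac{\Delta Hd}T}.$$

Any fixed $\epsilon\in(0,R^{2p}]$ also works, with constants depending on $R^{2p}/\epsilon$. In contrast, (2) contains a term of order $d\log T/\sqrt T$ for every $\eta$.

**The edge regime.** A moving envelope improves the exponent.

**Assumption 4.4 (Edge exponent $\alpha\in[0,2)$).** There are $\sigma>0$, $\kappa\ge1$ and widths $\sigma_i\in[\sigma,\kappa\sigma]$ such that, at every $\theta$, the noise $\xi_i=g_i-\nabla_i\mathcal L$ is symmetric, $|\xi_i|\le\sigma_i$, and
$$\kappa^{-1}s^\alpha\le\mathbb P\big(|\xi_i|\ge(1-s)\sigma_i\big)\le\kappa s^\alpha\qquad(0<s\le1).$$
If $\alpha>0$, we also require $\|\nabla\mathcal L\|_\infty\le\kappa\sigma$.

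**Example 4.5.** Binary noise, the high-noise example of [1], has $\alpha=0$. Uniform noise, the case study of [1], has $\alpha=1$. The latter violates their high-noise condition, since small gradients force $a\le\sigma^{p-1}$.

**Theorem 4.6 (AdamPower, edge regime).** *Suppose Assumption 4.4 holds, $\epsilon=0$ and $1\le p\le\sigma/\delta$. Let constants depend on $\beta_1,\kappa,\alpha$. If*
$$T\ge\frac{C\sigma^2}{p^{2-\alpha}\delta^2}\Big(\frac{\Delta\,(H+H_\infty\ell\,p\delta/\sigma)}{d\delta^2}+\ell^2\Big),$$
*then $\frac1T\sum_t\|G_t\|_1\le Cd\delta$ with probability at least $1-\zeta$. In particular, for fixed problem parameters and a suitable $p\asymp(T/\log T)^{1/(2+\alpha)}$,*
$$\mathbb E\min_{t\le T}\|\nabla\mathcal L(\theta_t)\|_2^2=O\Big(\Big(\frac{\log T}T\Big)^{\frac2{2+\alpha}}\Big).\tag{4}$$

The exponent exceeds $1/2$ for every $\alpha<2$. For binary noise of any fixed size, AdamPower matches the rate of noiseless gradient descent up to a logarithm. It needs to know the widths $\sigma_i$ only up to the factor $\kappa$.

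### 4.3 Lower Bounds

**Both the power and the forgetting are needed.** Let $\mathcal F$ be the class of $14$-smooth functions on $\mathbb R$ with $|\mathcal L'|\le1$ and $\mathcal L(0)-\mathcal L^\star\le1$. Take $\theta_1=0$ and binary noise $\pm1$. Define
$$\mathrm{Err}_T=\sup_{\mathcal L\in\mathcal F}\frac1T\sum_{t=1}^T\mathbb E|\mathcal L'(\theta_t)|.$$
Call a deterministic schedule *flat* if, for some $\eta$, we have $0\le\eta_t\le\eta$ for all $t$ and $\eta_t\ge\eta/2$ for $t>T/2$.

**Theorem 4.7 (Separation).** *Let $T$ be large and $\bar p=\max(p,1)$. All hyperparameters except $\beta_1$ may depend on $T$.*

*(a) If $p\le\sqrt T$, then $\mathrm{Err}_T\ge c\,\bar p^{-1/2}T^{-1/4}$, both for AdagradPower and for AdamPower with any $\beta_2$, any $\epsilon$ and any flat schedule.*

*(b) AdagradPower with any $p>0$, $\epsilon\ge0$ and $0<\eta\le T$ has $\mathrm{Err}_T\ge c\,T^{-1/4}(\log T)^{-1/2}$.*

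Theorem 4.6 with $\zeta=1/T$ matches (a) for $1\le p\le\sqrt T/\log^2T$. On this class, Adam and AdagradPower therefore stay at $\tilde\Omega(T^{-1/4})$, while AdamPower reaches $\tilde O(T^{-1/2})$.

**Arbitrary algorithms.** We next allow any randomized algorithm that sees only stochastic gradients. Its output counts as a query, and the gap $\Delta$ is measured at the origin.

**Theorem 4.8 (Minimax bounds).** *Let $K_\delta\ge C$ and $d\ge CK_\delta^2\log(K_\delta T)$. In each case below, every algorithm has an instance on which, with probability at least $3/4$, all $T$ queries satisfy $\|\nabla\mathcal L\|_1\ge d\delta$.*

*(a) The oracle is unbiased, $\|g\|_\infty\le R/2$, and (1) holds in either regime of [1]. Here $K_\delta\delta\le c(p,a,R)$ and $T\le c(p)\,K_\delta R^{2p}/(a^2\delta^{2r})$.*

*(b) The noise coordinates are independent and uniform on $[-\sigma,\sigma]$, and $T\le cK_\delta\sigma/\delta$.*

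*(c) The noise coordinates are independent and binary, and $T\le cK_\delta$.*

The conditions on $d$ and $K_\delta$ hold, for example, when $\Delta=H=1$, $d\asymp\delta^{-3/2}$ and $\delta\to0$. By Jensen's inequality, $\|\nabla\mathcal L\|_1\ge d\delta$ implies $\|\nabla\mathcal L\|_{1+r}^{1+r}\ge d\delta^{1+r}$. So (a) matches Corollary 4.3, up to a factor depending on $p$, whenever also $K_\delta\ge\ell^2$. In the same range, (b) and (c) match Theorem 4.6 at $p=\sigma/\delta$ up to the factor $1+\ell H_\infty/H$. The proofs are in Appendix B.

## 5 Conclusion

Powering the gradients can improve Adam's convergence exponent, and under the assumptions of [1] it attains the high-dimensional minimax rate.

Several limits remain. Our tuning uses the horizon and the problem constants, whereas (2) holds for any step size. The rate (4) controls the expected minimum, which is the quantity displayed in the proofs of [1]; we do not claim it for the minimum of the expectations. We have not removed the factor $1+\ell H_\infty/H$ or proved minimax optimality in fixed dimension. Finally, the polynomial gain uses a growing power, so it does not explain the empirical choice $p=1.2$.

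---

# Appendix

## A Proofs in Section 4.2

Let $R_{t,i},Z_{t,i},e_{t,i}$ be the quantities of Assumption 4.1 at step $t$. Put
$$M=Nq,\qquad b=\frac{1+\beta_1}2,\qquad Y_t=\sum_{s\le t}b^{t-s}|Z_s|.$$
Then $C_0\ell\le M\le2C_0\ell q/\mu_0$ and $Y_{t,i}\le1/(1-b)$. We choose $C_0$ large first and $c_0\le1$ small afterwards. Until the last line of Section A.2, the constants $c,C$ do not depend on these choices.

### A.1 Key Lemmas

Assume here that $T>N$. Let $\mathcal E$ be the event that, for every $i$ and every window $I\subset[1,T]$ of $N$ consecutive steps,
$$\sum_{s\in I}|Z_{s,i}|\le2M,\qquad\sum_{s\in I}(Z_{s,i}^2+e_{s,i})\ge\frac M{2\chi}.$$

**Lemma A.1.** *If $C_0\ge16\chi$, then $\mathbb P(\mathcal E)\ge1-\zeta/2$.*

*Proof.* Apply the multiplicative Chernoff bounds for adapted $[0,1]$-valued variables to $|Z_{s,i}|$ and $(Z_{s,i}^2+e_{s,i})/2$. By (A2), the two inequalities fail with probabilities at most $e^{-M/3}$ and $e^{-M/(16\chi)}$. A union bound gives $2dTe^{-\ell}=\zeta/2$. ∎

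On $\mathcal E$, every window $I$ of at most $N$ steps also satisfies
$$\sum_{s\in I}Y_{s,i}\le\frac{2M}{1-b}.\tag{5}$$

**Lemma A.2 (The denominator tracks the envelope).** *Let $\rho=\min\{6/5,\,b/\beta_1\}>1$, and let $c_0$ be small enough. On $\mathcal E$, for $N\le t\le T$ and $s\le t$,*
$$p\,|\log R_{t,i}-\log R_{s,i}|\le\lceil(t-s)/N\rceil\log\rho,\tag{6}$$
$$c\sqrt q\,R_{t,i}^p\le A_{t,i}\le C\sqrt q\,R_{t,i}^p,\qquad|m_{t,i}|\le R_{t,i}^pY_{t,i}.\tag{7}$$
*For $t>N$, moreover, $|A_{t,i}/A_{t-1,i}-1|\le C/M$.*

*Proof.* We induct on $t$, for all coordinates together. The iterate does not move at steps $s\le N$. At steps $N<s<t$, (7) gives
$$|\theta_{s+1,i}-\theta_{s,i}|\le C\gamma Y_{s,i}.\tag{8}$$
By (5), the iterate moves at most $C\gamma M$ in $\ell_\infty$ during any $N$ consecutive steps before $t$. Since $p\Lambda\gamma M\le2C_0c_0$, (A1) gives (6) when $c_0$ is small.

Drop the index $i$. We have
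$$A_t^2=\sum_{s\le t}\omega_{t,s}R_s^{2p}(Z_s^2+e_s),\qquad\omega_{t,s}=\frac{\beta_2^{t-s}}{N(1-\beta_2^t)},$$
because the weights sum to one. For $t\ge N$ they satisfy $\omega_{t,s}\le\frac2Ne^{-(t-s)/N}$, and $\omega_{t,s}\ge\frac1{eN}$ when $t-s<N$.

The last $N$ terms and (6) give $A_t^2\ge qR_t^{2p}/(2e\chi\rho^2)$. Splitting the past into windows gives
$$A_t^2\le\epsilon+R_t^{2p}\sum_{j\ge0}\frac2Ne^{-j}\rho^{2j+2}\cdot2M\le CqR_t^{2p},$$
since $\rho^2<e$ and $e_t\le q$. Also $|m_t|\le R_t^p\sum_s(\beta_1\rho)^{t-s}|Z_s|\le R_t^pY_t$. This proves (7) and closes the induction.

Finally, $A_t^2-A_{t-1}^2=\omega_{t,t}\big(\varphi_p(g_t)^2+\epsilon-A_{t-1}^2\big)$ has absolute value at most $CR_t^{2p}/N$. Dividing by $A_{t-1}^2\ge cqR_t^{2p}$ gives the last claim. ∎

### A.2 Proof of Theorem 4.2

Write $S_t=\sum_i|G_{t,i}|\,\mu(|G_{t,i}|)$. Monotonicity of $\mu$ gives
$$\mu_0\|G_t\|_1\le S_t+d\delta\mu_0,\tag{9}$$
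so the second conclusion follows from the first. We also use the standard consequence of smoothness
$$\|\nabla\mathcal L(x)\|_1\le\sqrt{2dH(\mathcal L(x)-\mathcal L^\star)}.\tag{10}$$

Set $D=\gamma Td\delta\mu_0/c_0$. Condition (3) says that $D\ge\Delta+\ell^2d\delta^2/\bar H$. Together with the definition of $\gamma$, this yields
$$\Delta\le D,\qquad H\gamma^2dqT\le D,\qquad\gamma\sqrt{dH}\le\frac{\gamma\ell q}{\mu_0}\sqrt{dH}\le\sqrt D.\tag{11}$$
It suffices to bound $\gamma\sum_tS_t$ by a multiple of $D$. The first $N$ steps contribute at most $\gamma M\|G_1\|_1\le3C_0D$, by (10) and (11). So we may assume $T>N$.

**Step 1: descent on $\mathcal E$.** We use the usual auxiliary sequence for momentum methods [13]:
$$x_t=\theta_t-\frac{\beta_1\gamma\sqrt q}{1-\beta_1}\,\frac{m_{t-1}}{A_{t-1}}\qquad(t>N).$$
Direct substitution gives
$$x_{t+1}-x_t=-\gamma\sqrt q\,\frac{\varphi_p(g_t)}{A_{t-1}}+\frac{\gamma\sqrt q\,m_t}{1-\beta_1}\Big(\frac1{A_{t-1}}-\frac1{A_t}\Big).$$
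Let $w_{t,i}=\sqrt q\,R_{t,i}^p/A_{t-1,i}$. By Lemma A.2, on $\mathcal E$ it lies in a fixed interval $[c_1,C_1]\subset(0,\infty)$. We clip it to this interval on the whole probability space, which keeps it predictable. On $\mathcal E$, the lemma gives
$$|x_{t+1,i}-x_{t,i}+\gamma w_{t,i}Z_{t,i}|\le\frac{C\gamma}MY_{t,i},\qquad|x_{t,i}-\theta_{t,i}|\le C\gamma Y_{t-1,i}.$$
Put $U_t=\sum_i|G_{t,i}|Y_{t,i}$. Since $|Z_t|\le Y_t$ and $Y_{t-1}\le2Y_t$, smoothness implies
$$\mathcal L(x_{t+1})-\mathcal L(x_t)\le-\gamma\sum_iw_{t,i}G_{t,i}Z_{t,i}+\frac{C\gamma}MU_t+CH\gamma^2\|Y_t\|_2^2.$$
From $Y_t=|Z_t|+bY_{t-1}$ and (8),
$$U_t\le\sum_i|G_{t,i}Z_{t,i}|+bU_{t-1}+CH\gamma\|Y_{t-1}\|_2^2.$$
By (5), $\sum_{t\le T}\|Y_t\|_2^2\le CdqT$. By (10) and (11), both $\gamma U_N$ and $\mathcal L(x_{N+1})-\mathcal L^\star$ are at most $CD$. Summing the last two displays, we obtain on $\mathcal E$, for all $N<n\le T$,
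$$\mathcal L(x_{n+1})-\mathcal L^\star\le CD+\gamma\sum_{t=N+1}^nX_t,\qquad X_t=\sum_i\Big(-w_{t,i}G_{t,i}Z_{t,i}+\frac CM|G_{t,i}Z_{t,i}|\Big).\tag{12}$$

**Step 2: concentration.** On the whole probability space, (A2) and (A3) give
$$\mathbb E_tX_t\le-c_1S_t+\frac CN\|G_t\|_1,\qquad|X_t|\le C\|G_t\|_1,\qquad\mathbb E_tX_t^2\le Cq\|G_t\|_1^2.$$
For a constant $C_2\ge2$ chosen below, let
$$B=C_2\sqrt{dHD},\qquad I_t=\mathbf 1\{\|G_t\|_1\le B\},\qquad\lambda=\frac{\mu_0}{C_0qB}.$$
If $C_0$ is large, then $\lambda I_t|X_t|\le1$. By (9), we also have
$$I_t(\mathbb E_tX_t+\lambda\mathbb E_tX_t^2)\le I_t\Big(-c_1S_t+\frac C{C_0}\mu_0\|G_t\|_1\Big)\le-\frac{c_1}2I_tS_t+d\delta\mu_0.$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, the process
$$\exp\Big(\lambda\sum_{t=N+1}^nI_t\big(X_t-\mathbb E_tX_t-\lambda\mathbb E_tX_t^2\big)\Big)$$
is a supermartingale. By (11), $\gamma\ell/\lambda\le C_0C_2D$. Ville's inequality therefore shows that, with probability at least $1-e^{-\ell}\ge1-\zeta/2$, for all $n\le T$,
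$$\gamma\sum_{t=N+1}^nI_tX_t\le-\frac{c_1\gamma}2\sum_{t=N+1}^nI_tS_t+(1+C_0C_2)D.\tag{13}$$

**Step 3: removing the truncation.** Suppose $\mathcal E$ and (13) hold. We have $I_{N+1}=1$ by (10). If $I_t=1$ for $N<t\le n$, then (12) and (13) give
$$\mathcal L(x_{n+1})-\mathcal L^\star+\frac{c_1\gamma}2\sum_{t=N+1}^nS_t\le(C+C_0C_2)D.\tag{14}$$
Using (10), (11) and $\|x_{n+1}-\theta_{n+1}\|_\infty\le C\gamma$, we get
$$\|G_{n+1}\|_1\le\Big(\sqrt{2(C+C_0C_2)}+C\Big)\sqrt{dHD}\le B$$
when $C_2$ is large in terms of $C_0$. By induction, (14) holds for $n=T$. Hence $\sum_{t\le T}S_t\le CD/\gamma\le CTd\delta\mu_0$, where $C$ now absorbs $C_0$, $C_2$ and $c_0$. ∎

### A.3 Proof of Corollary 4.3

Take $R_i\equiv R$, $\Lambda=0$, $q=1$, $\chi=R^{2p}/\epsilon$ and $\mu(x)=\min\{1,ax^r/R^p\}$. Assumption 4.1 holds. Condition (1) forces $a|\nabla_i\mathcal L|^r\le R^p$. Thus the gradient is bounded and $S_t=aR^{-p}\|G_t\|_{1+r}^{1+r}$. Theorem 4.2 gives the first claim.

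For the second, take $\zeta=1/T$ and $\delta^{1+r}=\frac{R^p}a\sqrt{2\Delta H/(dT)}$, so that $T\mu_0^2=2K_\delta$. For large $T$ we have $a\delta^r\le R^p$ and $K_\delta\ge\ell^2$, so the first claim applies. The failure event contributes only $O(1/T)$. ∎

### A.4 Proof of Theorem 4.6

Take $R_i=\sigma_i+|\nabla_i\mathcal L|$. Then (A1) holds with $\Lambda=H_\infty/\sigma$.

Fix $i$ and $\theta$, and assume by symmetry that $G=\nabla_i\mathcal L\ge0$. Put $V=1-|\xi_i|/\sigma_i$ and $u=\sigma_i/R_i\le1$. Given $|\xi_i|$, the variable $g_i$ equals $G\pm|\xi_i|$ with equal probabilities, and $(G+|\xi_i|)/R_i=1-uV$.

If $\alpha>0$, then $u\ge1/(1+\kappa)$, and so
$$\mathbb E|Z_i|\le\mathbb Ee^{-puV}=\int_0^\infty e^{-x}\,\mathbb P\Big(V\le\frac x{pu}\Big)dx\le Cp^{-\alpha}.$$
For $\alpha=0$ the final bound is trivial. Set $q=\min\{1,Cp^{-\alpha}\}\asymp p^{-\alpha}$.

The event $\{V\le1/(2p)\}$ has probability at least $cq$, and on it $(1-uV)^p\ge1/2$. Hence $\mathbb EZ_i^2\ge cq$, which proves (A2).

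Next,
$$\varphi_p(G+|\xi_i|)+\varphi_p(G-|\xi_i|)\ge(G+|\xi_i|)^p\big(1-e^{-pG/\sigma_i}\big).$$
This is clear if $G\ge|\xi_i|$. Otherwise it follows from $\frac{|\xi_i|-G}{|\xi_i|+G}\le1-G/\sigma_i$. Taking expectations and restricting to the same event gives (A3) with $\mu(x)=cq\min\{1,px/\sigma\}$.

Since $p\delta\le\sigma$, we have $q/\mu_0^2\asymp\sigma^2/(p^{2-\alpha}\delta^2)$. Theorem 4.2 now gives the first claim.

For (4), take $\zeta=1/T$ and $p=\sigma/\delta$, with $\delta$ a large multiple of $(\log T/T)^{1/(2+\alpha)}$. On the success event, $\min_t\|G_t\|_2^2\le(Cd\delta)^2$. On its complement, the minimum is at most $\|G_1\|_2^2\le2H\Delta$. ∎

## B Proofs in Section 4.3

Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 4.7

**Part (a).** Put $\delta=c_1\bar p^{-1/2}T^{-1/4}$ with $c_1$ small, so that $\bar p\delta\le c_1$. If $|\mathcal L'|\le\delta$ everywhere, then $\varphi_p(g_t)=\xi_t(1+O(\bar p\delta))$. Both algorithms then satisfy
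$$\theta_{t+1}-\theta_t=-\gamma_t\big(\bar\xi_t+O(\bar p\delta)\big),\qquad\bar\xi_t=(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\xi_s.\tag{15}$$
For AdamPower, $\gamma_t=\eta_t/((1-\beta_1^t)\sqrt{1+\epsilon})$. For AdagradPower, $\beta_1=0$ and $\gamma_t=\eta/\sqrt{t+\epsilon}$. In both cases there is $\gamma$ with $\gamma_t\le C\gamma\sqrt{T/t}$ for $t\le T$, and $\gamma_t\ge\gamma$ for $T/2<t\le T$.

*Small steps: $\gamma\le\bar p\delta^2$.* Let $\mathcal L'=-\delta$ on $(-\infty,1/(2\delta)]$. After that point let $\mathcal L'$ rise with slope $1$ to zero and stay there. Then $\mathcal L\in\mathcal F$.

By Young's convolution inequality, $\sum_{s<t}\gamma_s\bar\xi_s$ has variance at most $\sum_s\gamma_s^2$. Thus, for large $T$ and small $c_1$,
$$\mathbb E|\theta_t|\le C\gamma\big(\sqrt{T\log T}+T\bar p\delta\big)\le CT\bar p^2\delta^3=\frac{Cc_1^4}\delta\le\frac1{4\delta}.$$
Markov's inequality gives $\mathbb E|\mathcal L'(\theta_t)|\ge\delta/2$ for every $t\le T$.

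*Large steps: $\gamma>\bar p\delta^2$.* Let $\mathcal L'(\theta)$ be $\theta$ clipped to $[-\delta,\delta]$. Put $n=\lfloor c_2/(\bar p\delta)^2\rfloor$, where $c_2$ is small and $c_1^2\le c_2$. Then $1\le n\le T/4$ for large $T$.

For $T/2<t\le3T/4$, the Rademacher sum $\sum_{s=t}^{t+n-1}\gamma_s\bar\xi_s$ has $n$ coefficients of size at least $(1-\beta_1)\gamma$. By the Paley–Zygmund inequality, its absolute value is at least $(1-\beta_1)\gamma\sqrt n/2$ with probability at least $3/16$. The errors in (15) over these steps total at most $C\sqrt{c_2}\,\gamma\sqrt n$.

Hence $|\theta_{t+n}-\theta_t|\ge c\gamma\sqrt n\ge c\delta$ with probability at least $3/16$. Now use $|\mathcal L'(x)|+|\mathcal L'(y)|\ge\min\{\delta,|x-y|\}$ and sum over $t$.

**Part (b).** For $p\le100\log T$, apply (a). For larger $p$, use $\mathcal L(\theta)=-\sin(\omega\theta)/\omega$ with $\omega\in[1,14]$. This function lies in $\mathcal F$.

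With probability $1/2$ we have $g_1=-2$. On this event, $\theta_2=\eta':=\eta2^p/\sqrt{4^p+\epsilon}\le T$, and each later step has length at most $\eta'(|g_t|/2)^p\le\eta'$. At points where $|\mathcal L'|\le0.88$, the length is at most $T\cdot0.94^p\le T^{-5}$.

If $\eta'\le1/4$, take $\omega=1$. A step from $|\theta|\le1/2$ ends in $|\theta|\le3/4$. Since $\cos(1/2)<0.88$, all steps from $1/2\le|\theta|\le1$ total at most $T^{-4}$. So $|\theta_t|\le1$ and $|\mathcal L'(\theta_t)|\ge1/2$ throughout.

If $\eta'>1/4$, then $13\eta'>\pi$, so some $\omega\in[1,14]$ has $|\cos(\omega\eta')|=1/2$. All later iterates stay within $T^{-4}$ of $\eta'$, where $|\mathcal L'|\ge1/4$.

In both cases $\mathrm{Err}_T\ge1/8$. ∎

### B.2 Proof of Theorem 4.8

The oracle draws each $g_i$ independently from a law $Q_G$, where $G=\nabla_i\mathcal L(\theta)$. We hide about $K_\delta$ sign vectors that must be learned one after another.

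**Step 1: information in one sample.** We give laws $\tilde Q_{G'}$ and a number $\iota$ such that, for $|G|,|G'|\le K_\delta\delta$,
$$\mathbb E_{Q_G}\sqrt{dQ_G/d\tilde Q_{G'}}\le\exp\big(\iota\,(1+|G-G'|^2/\delta^2)\big).\tag{16}$$

In case (a), give the points $\pm R/2$ masses $\frac14\pm\frac{u_1}2$, and the points $\pm R/4$ masses $\frac14\pm\frac{u_2}2$, where
$$\frac{u_1}2+\frac{u_2}4=\frac GR,\qquad\frac{u_1}{2^p}+\frac{u_2}{4^p}=\frac{a\,\varphi_r(G)}{R^p}.$$
The system is invertible because $p\ne1$. It makes the oracle unbiased and gives equality in (1). For small $K_\delta\delta$, all masses are at least $1/8$, and $\delta/R\le a\delta^r/R^p$ in both regimes.

Take $\tilde Q=Q$. The chi-square divergence between $Q_G$ and $Q_{G'}$ is at most
$$C(p)\big(R^{-2}|G-G'|^2+a^2R^{-2p}|G-G'|^{2r}\big).$$
By Jensen's inequality, (16) holds with $\iota=C(p)a^2\delta^{2r}/R^{2p}$.

In case (b), give $\tilde Q_{G'}$ the density
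$$\frac1{2(\sigma+\delta)}\Big(1+\frac{(|x-G'|-\sigma)_+}\delta\Big)^{-2}.$$
Under $Q_G$, the mean of $(|x-G'|-\sigma)_+$ is at most $|G-G'|^2/(2\sigma)$. So the left side of (16) is at most $\sqrt{1+\delta/\sigma}\,\big(1+\frac{|G-G'|^2}{2\sigma\delta}\big)$, and $\iota=\delta/(2\sigma)$ works.

In case (c), take $\tilde Q=Q$ and $\iota=\infty$; (16) will not be used.

It remains to prove the conclusion whenever $T\le cK_\delta(1+1/\iota)$.

**Step 2: the hard functions.** Use the normalized inner product $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ and the normalized norms $|\cdot|_1,|\cdot|_2$. Gradients of the auxiliary functions below refer to this inner product. Fix:

- a smooth nondecreasing $\Gamma$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- a smooth nondecreasing $h$ with compactly supported derivative, and $h(z)=4z$ on $[-3,3]$;
- a constant $\tau\ge1$ chosen below, $W=20\tau$, and $w(z)=W\int_0^z\Gamma$;
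- the function $\nu(y)=\frac1d\sum_i\sqrt{1+y_i^2}$, which satisfies $|y|_1\le\nu(y)\le1+|y|_1$.

Let $s_1,\dots,s_K\in\{\pm1\}^d$. Call a family of these vectors *spread* if distinct members have $|\langle s_j,s_{j'}\rangle|\le1/(2WK)$. Its Gram matrix then has norm at most $2$. With $z_j=\langle s_j,x\rangle$, define for $k\le K$
$$y_k(x)=x-\sum_{j\le k}w'(z_j)s_j,\qquad J_k(x)=\big[1-\Gamma(\nu(y_k)/\tau)\big]\,h(z_{j(x)}),\qquad P_k=\sum_{j\le k}w(z_j)+J_k.$$
Here $j(x)$ is the first $j\le k$ with $z_j\le3$. If there is none, $J_k(x)=0$.

Suppose $s_1,\dots,s_k$ are spread. For $j\le k$,
$$|\langle s_j,y_k\rangle-z_j+w'(z_j)|\le\tfrac12,\qquad\text{so}\qquad z_j\in[2,4]\ \Rightarrow\ \nu(y_k)\ge W-5>2\tau.\tag{17}$$
Thus $J_k$ vanishes near every point where $j(x)$ changes, and $J_k$ is smooth.

The gradient of $\nu\circ y_k$ is
$$\nabla\nu(y_k)-\sum_{j\le k}w''(z_j)\langle s_j,\nabla\nu(y_k)\rangle s_j.$$
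Since $\|\nabla\nu\|_\infty\le1$, it has $|\cdot|_2$ norm at most $C\tau$ and sup norm at most $C\tau K$. Differentiating again and using the Gram bound shows that the Hessian has norm at most $C\tau^2$.

Hence $|\nabla J_k|_2\le C_*$ with $C_*$ independent of $\tau$. Fix $\tau=C_*+2$. Then $P_k$ is $C$-smooth and $\|\nabla P_k\|_\infty\le B/2$ for some $B=CK$.

Choose a smooth odd $\phi$ equal to the identity on $[-B,B]$, with $0\le\phi'\le1$, $|\phi|\le2B$ and $|\phi''|\le C/B$. Write $\bar x=\phi(x)$ and define
$$F_k(x)=\frac1d\sum_i\int_0^{x_i}\phi-P_k(\bar x),\qquad\text{so that}\qquad\nabla F_k(x)=\bar x-\phi'(x)\nabla P_k(\bar x).$$
From now on $z_j$ and $y_k$ are evaluated at $\bar x$. The following properties hold whenever the vectors involved are spread.

**(F1)** *$F_k$ is $C_3$-smooth for an absolute $C_3$, $\|\nabla F_k\|_\infty\le CK$, and $F_k(0)-\inf F_k\le CK$.*

The first two claims follow from the bounds on $\phi$ and $P_k$. For the third, $F_k(0)=0$ and $F_k\ge\frac12|\bar x|_2^2-W\sqrt{2K}\,|\bar x|_2-C$.

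**(F2)** *If $z_K\le3$, then $|\nabla F_K(x)|_1\ge1/5$.*

We first show that $\bar x-\nabla P_K=y_K-\nabla J_K$ has $|\cdot|_1$ norm at least $1$. If $\nu(y_K)\ge\tau$, the norm is at least $\tau-1-C_*=1$. Otherwise, (17) shows that $j=j(\bar x)$ has $z_j<2$, and $\nabla J_K=h'(z_j)s_j$. Then
$$\langle s_j,y_K-\nabla J_K\rangle\le z_j+\tfrac12-h'(z_j)\le-1.$$
Now compare coordinates. Where $|x_i|\le B$, the vectors $\nabla F_K$ and $\bar x-\nabla P_K$ agree. Elsewhere the first has size at least $B/2$ and the second has size at most $5B/2$.

**(F3)** *The vector $V_k(x)=\bar x-\phi'(x)\sum_{j<k}w'(z_j)s_j$ depends only on $x$ and $s_1,\dots,s_{k-1}$. It satisfies $\|V_k\|_\infty\le CK$ and $|\nabla F_k-V_k|_2\le W+C_*$.*

This is immediate from the definitions.

**(F4)** *Suppose $z_j<1$ for all $j>k$, and $\operatorname{sign}(y_{k-1})$ differs from $s_k$ in more than $d/10$ coordinates, with $\operatorname{sign}(0)=1$. Then $F_K=F_k$ near $x$.*

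Near $\bar x$, we have $y_K=y_k$ and $w(z_j)=0$ for $j>k$. If $\nu(y_k)>2\tau$, then $J_K$ and $J_k$ both vanish nearby. Otherwise $z_k<2$, because $z_k\ge2$ would give $|y_k|_1=|y_{k-1}-Ws_k|_1>W/10=2\tau$. So $J_K$ and $J_k$ use the same index nearby.

**Step 3: scaling.** Take $K=\lfloor cK_\delta\rfloor\ge2$ and
$$\mathcal L(\theta)=\frac{25C_3d\delta^2}H\,F_K(x),\qquad x=\frac{H\theta}{5C_3\delta}.$$
Its Euclidean gradient is $5\delta\nabla F_K(x)$. By (F1), for small $c$ it is $H$-smooth and has gap at most $\Delta$. All coordinates of $5\delta\nabla F_k$ and $5\delta V_k$ are at most $K_\delta\delta$ in size. By (F2), $\|\nabla\mathcal L\|_1\ge d\delta$ wherever $z_K\le3$.

**Step 4: the algorithm cannot run ahead.** Draw the $s_j$ independently and uniformly. Split the queries into stages of length $n=1+\lfloor c/\iota\rfloor$. By the bound on $T$, there are at most $K-1$ stages.

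Consider a simulated oracle. In stage $k$ it answers from $Q_{5\delta\nabla F_k(x)}$ if $s_1,\dots,s_k$ are spread, and from $\tilde Q_{5\delta V_k(x)}$ otherwise. We show that every query in stage $k$ is very likely to satisfy both hypotheses of (F4).

Such a query is independent of $s_j$ for $j>k$. Since $\|\bar x\|_\infty\le CK$, Hoeffding's inequality gives $\mathbb P(z_j\ge1)\le e^{-cd/K^2}$.

For the second hypothesis, let $\tilde{\mathbb P}$ be the law in which all answers of stage $k$ come from $\tilde Q_{5\delta V_k(x)}$. Under $\tilde{\mathbb P}$, the query and $y_{k-1}$ are independent of $s_k$. So the hypothesis fails with probability at most $e^{-0.32d}$, again by Hoeffding's inequality.

Let $\mathcal R$ be the likelihood ratio of the answers in stage $k$ that precede this query. There are at most $n-1$ of them. By (16), (F3) and successive conditioning,
$$\mathbb E\sqrt{\mathcal R}\le e^{C\iota d(n-1)}\le e^{d/40}$$
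when the constant in $n$ is small. If $n=1$, then simply $\mathcal R=1$. Under the simulated oracle, the hypothesis therefore fails with probability at most
$$\mathbb P(\mathcal R>e^{d/10})+e^{d/10}e^{-0.32d}\le2e^{-d/40}.$$

The whole family fails to be spread with probability at most $K^2e^{-cd/K^2}$. The total failure probability is thus at most $(K^2+TK+2T)e^{-cd/K^2}\le1/4$, by the assumption on $d$.

For a spread family, (F4) lets us couple the simulated and true oracles until the first failure. Without a failure, every query has $z_K<1$, and hence $\|\nabla\mathcal L\|_1\ge d\delta$. Averaging over the $s_j$ gives a fixed spread family for which this has probability at least $3/4$. ∎
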